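\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ftrue}{f^\star}
\newcommand{\fhat}{\hat f}
\newcommand{\gbag}{g_n^{\mathrm{bag}}}

\begin{document}

\title{Convergence rates for approximate Bayesian predictive densities under a local prior support condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a prior gives mass $e^{-Cn\eps_n^2}$ to the Kullback--Leibler ball of radius $\eps_n^2$ about the true density, then the Ces\`aro average of its predictive densities converges at rate $\eps_n$. The known proof depends on exact updating. We show that the rate survives when each posterior is replaced by any order-invariant approximation with Kullback--Leibler error $O(n\eps_n^2)$, subject to an envelope condition that the exact posterior satisfies automatically. No entropy bound, test or tempering is needed. The result covers posterior modes and variational posteriors, even when every estimate being averaged is far from the truth. Averaging over half-samples gives the same rate from a single sample size, with only logarithmic dependence on a density ratio bound. Examples show that the tolerance $n\eps_n^2$ is optimal and that the dependence on the envelope is optimal or nearly so.

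\medskip

\emph{Keywords and phrases:} Bagging; density estimation; Hoeffding decomposition; posterior mode; pseudo-posterior; variational Bayes.
\end{abstract}

\section{Introduction}
\label{S:intro}

Theorems on Bayesian convergence rates usually have two kinds of hypotheses. The local one asks that the prior give mass at least $e^{-Cn\eps_n^2}$ to a Kullback--Leibler neighborhood of the true density. The global ones ask for sieves, entropy bounds or tests \citep{ggv2000,sw2001}. Without the latter, the posterior can be inconsistent \citep{bsw1999,bw2025}. \citet{mhw2012} studied what the local condition gives by itself. Their rate theorem for the ordinary Bayes procedure, Proposition~1 of that paper, says that the Ces\`aro average of the predictive densities has Kullback--Leibler risk at most $(C+1)\eps_n^2$. They also treat the posterior probability of sets fixed in advance, and the pseudo-posterior, in which the likelihood is raised to a power $\kappa<1$.

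For general priors, Hellinger rates for likelihood-based procedures under the local condition have come from two arguments. The first is a telescoping identity for the marginal likelihood \citep{barron1987,yb1999,catoni2004,walker2004}, and it requires exact updating. If the posteriors are approximated, the triangle inequality preserves the rate when the Kullback--Leibler error is $O(\eps_n^2)$, that is, when the approximation is asymptotically exact. The second argument is tempering \citep{wh2001,zhang2006,bpy2019,ar2020}; see \citet{nwa2026} for a recent application. It accommodates modes and variational approximations, but its bounds diverge as $\kappa \uparrow 1$. For untempered modes and variational approximations, the rate $\eps_n$ has been obtained under global conditions \citep{bc1991,zg2020}. The closest results we know without such conditions are due to \citet{zhang2006} and \citet{ph2005}. The former gives a rate for the integral of each fixed bounded function, and shows that the Hellinger rate can fail. The latter bounds the cumulative loss of the mode by a multiple of the reciprocal prior mass of the truth, which is exponentially larger than the bound for exact updating.

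We show that the Ces\`aro rate theorem needs neither exact updating nor tempering. The main result, Theorem~\ref{thm:cesaro} in Section~\ref{S:cesaro}, allows each posterior to be replaced by an approximation with Kullback--Leibler error $O(n\eps_n^2)$, which is $n$ times what the triangle inequality allows. The Ces\`aro risk bound of \citet{mhw2012} is, up to the constant, the case of zero error. The proof replaces telescoping by an inequality for the conditional expectations of a single estimate. In Section~\ref{S:bag} the same inequality lets us average over half-samples instead of sample sizes. Section~\ref{S:pseudo} applies the results to pseudo-posteriors, uniformly up to and including $\kappa=1$, to variational posteriors and modes, and to data-dependent sets. Both theorems involve an envelope for the estimates being averaged, and Section~\ref{S:lower} shows that this is unavoidable. We have not optimized the numerical constants.

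\section{Posteriors and their approximations}
\label{S:setup}

The observations $Y_1,Y_2,\ldots$ are independent with density $\ftrue$ relative to a $\sigma$-finite measure $\mu$, and $\Y_k=\sigma(Y_1,\ldots,Y_k)$. The prior $\Pi$ lives on a set $\FF$ of densities, with $(f,y)\mapsto f(y)$ jointly measurable. Write $K$ for the Kullback--Leibler divergence, between densities or between distributions on $\FF$, and put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2\,d\mu$. Both $K$ and $H^2$ are convex, and $H^2\le K\wedge 2$. The posterior and the predictive density are
\[
\Pi_m(df)=\frac{R_m(f)\,\Pi(df)}{I_m},\qquad \fhat_m=\int f\,\Pi_m(df),
\]
where $R_m(f)=\prod_{i\le m}f(Y_i)/\ftrue(Y_i)$ and $I_m=\int R_m\,d\Pi$. We always assume that $K(\ftrue,f)$ is finite with positive prior probability, so that $\log I_m$ is integrable. The local support condition is
\begin{equation}
\label{eq:support}
\Pi(\{f:K(\ftrue,f)\le\eps_n^2\})\ge e^{-Cn\eps_n^2}.
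\end{equation}
All bounds below hold at each $n$, so $\Pi$ may depend on $n$.

An \emph{approximate posterior} based on $m$ observations is any distribution $\rho$ on $\FF$ that depends measurably on $Y_1,\ldots,Y_m$. Its mean is $g=\int f\,\rho(df)$. Define its \emph{cost}, and its \emph{excess} over a level $B\ge1$, by
\[
L(\rho)=\E\{K(\rho,\Pi_m)-\log I_m\},\qquad \tau_B(\rho)=\E\int(g-B\ftrue)_+\,d\mu .
\]
The cost is non-negative because $\E I_m\le1$. For a distribution $Q$ that does not depend on the data, Fubini's theorem gives
\begin{equation}
\label{eq:fixedQ}
L(Q)=K(Q,\Pi)+m\int K(\ftrue,f)\,Q(df)
\end{equation}
whenever the right side is finite. Let $Q$ be $\Pi$ conditioned on the set in \eqref{eq:support}. Then $\E(-\log I_m)\le L(Q)\le(C+1)n\eps_n^2$ for $m\le n$. Under \eqref{eq:support} we therefore have
\begin{equation}
\label{eq:cost}
L(\rho)\le(C+1)n\eps_n^2+\E K(\rho,\Pi_m),\qquad m\le n .
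\end{equation}
The telescoping argument of \citet[Proposition~1]{mhw2012} gives, under the same condition,
\begin{equation}
\label{eq:mhw}
\frac1n\sum_{i=0}^{n-1}\E K(\ftrue,\fhat_i)=\frac1n\E(-\log I_n)\le(C+1)\eps_n^2 .
\end{equation}

Finally, put $\eta(u)=(\sqrt u-1)^2$. If $g$ is a density and $u\ge0$ is a function with $u\ftrue\le g$, then
\begin{equation}
\label{eq:trunc}
\int_{\ftrue>0}\eta(g/\ftrue)\ftrue\,d\mu\le H^2(\ftrue,g)\le\int\eta(u)\ftrue\,d\mu+\int(g-u\ftrue)\,d\mu .
\end{equation}
The second inequality holds because its right side equals $2-2\int\sqrt u\,\ftrue\,d\mu$.

\section{Convergence rates for Ces\`aro averages}
\label{S:cesaro}

Let $g$ be the mean of an approximate posterior based on $m$ observations. For $S\subseteq\{1,\ldots,m\}$, write $Y_S=(Y_i)_{i\in S}$, and let $\E(g\mid Y_S)$ be the density obtained by integrating the other observations out of $g(y)$. Although $g$ may be far from $\ftrue$, a small cost forces these conditional expectations to be close to it.

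\begin{lemma}
\label{lem:key}
Every approximate posterior $\rho$ based on $m$ observations satisfies
\begin{equation}
\label{eq:key}
\sum_{k=0}^{m-1}\E K\bigl(\ftrue,\E(g\mid\Y_k)\bigr)\le L(\rho).
\end{equation}
Moreover, $\E K(\ftrue,\E(g\mid Y_S))\le L(\rho)/(m-|S|)$ whenever $|S|<m$.
\end{lemma}

\begin{proof}
Write $g_{[k]}=\E(g\mid\Y_k)$ and fix $M\ge1$. Let $w_k=(\ftrue/g_{[k]})\wedge M$ where $\ftrue>0$, and $w_k=0$ elsewhere. The function $w_k$ depends on the data only through $Y_1,\ldots,Y_k$. Define
\[
W(f)=\prod_{k=0}^{m-1}w_k(Y_{k+1})\exp\Bigl(1-\int w_kf\,d\mu\Bigr).
\]
Given $\Y_k$, the factor of $R_m(f)W(f)$ with index $k$ has expectation $te^{1-t}\le1$, where $t=\int w_kf\,d\mu$. Hence $\E\int R_mW\,d\Pi\le1$. The variational inequality for $K$ gives
\[
\int\log W\,d\rho\le K(\rho,\Pi_m)+\log\int W\,d\Pi_m
=K(\rho,\Pi_m)-\log I_m+\log\int R_mW\,d\Pi .
\]
By Jensen's inequality, the right side has expectation at most $L(\rho)$. The left side has expectation
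\[
\sum_{k=0}^{m-1}\Bigl\{\E\int\ftrue\log w_k\,d\mu+1-\E\int w_kg\,d\mu\Bigr\},
\]
and $\E\int w_kg\,d\mu=\E\int w_kg_{[k]}\,d\mu\le1$. Thus $\sum_k\E\int\ftrue\log w_k\,d\mu\le L(\rho)$. The negative part of $\ftrue\log w_k$ is at most $g_{[k]}$, so monotone convergence as $M\to\infty$ proves \eqref{eq:key}.

The argument applies with the observations in any order. List those in $S$ first. By convexity, the terms in \eqref{eq:key} are non-decreasing in $k$, and the last $m-|S|$ of them give the second claim.
\end{proof}

The lemma says that the error of $g$ is, for the most part, a fluctuation that disappears once a fraction of the data is integrated out. Such fluctuations cancel when estimates from different sample sizes are added. The next lemma makes this precise. It is an analogue of the variance bound of \citet{kv1986} for additive functionals of a Markov process.

\begin{lemma}
\label{lem:sum}
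For $0\le i<n$, let $Z_i$ be a square-integrable function of $Y_1,\ldots,Y_i$, and put $a_i=\sum_{k=0}^i\E\{\E(Z_i\mid\Y_k)^2\}$. Then $\E(\sum_iZ_i)^2\le\log(en)\sum_ia_i$. If each $Z_i$ is symmetric in its arguments, then
\[
\E\Bigl(\sum_{i=0}^{n-1}Z_i\Bigr)^2\le7\sum_{i=0}^{n-1}\Bigl(\frac n{i+1}\Bigr)^{1/2}a_i .
\]
\end{lemma}

\begin{proof}
Let $\Delta_{i,0}=\E Z_i$ and $\Delta_{i,k}=\E(Z_i\mid\Y_k)-\E(Z_i\mid\Y_{k-1})$. Terms with different $k$ are orthogonal, so $a_i=\sum_{k\le i}(i+1-k)\E\Delta_{i,k}^2$. By the Cauchy--Schwarz inequality,
\[
\E\Bigl(\sum_iZ_i\Bigr)^2=\sum_k\E\Bigl(\sum_{i\ge k}\Delta_{i,k}\Bigr)^2
\le\Bigl(\sum_{j=1}^n\frac1j\Bigr)\sum_k\sum_{i\ge k}(i+1-k)\E\Delta_{i,k}^2 ,
\]
which gives the first claim.

In the symmetric case, use the Hoeffding decomposition $Z_i=\sum_{d=0}^iZ_{i,d}$ \citep[Section~11.4]{vaart1998}. Here $Z_{i,d}$ is a sum of $\binom id$ orthogonal terms of equal norm, one for each $d$-subset of $\{1,\ldots,i\}$. Conditioning on $\Y_k$ keeps the terms whose subsets lie in $\{1,\ldots,k\}$ and removes the others. Also, $Z_{i,d}$ and $Z_{j,d'}$ are orthogonal when $d\ne d'$. For $1\le t\le n$, put $x_{t,d}=(\E Z_{t-1,d}^2)^{1/2}$, with $x_{t,d}=0$ if $t\le d$. We have
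\[
\E\{\E(Z_{i,d}\mid\Y_k)^2\}=\binom kd\binom id^{-1}x_{i+1,d}^2,\qquad k,d\le i .
\]
Since $\sum_{k\le i}\binom kd=\frac{i+1}{d+1}\binom id$, it follows that
\begin{equation}
\label{eq:ai}
a_{t-1}=\sum_d\frac t{d+1}\,x_{t,d}^2 .
\end{equation}
Since $\binom kd/\binom id\le\{(k+1)/(i+1)\}^d$, conditioning on $\Y_{s-1}$ also gives
\[
|\E(Z_{s-1,d}Z_{t-1,d})|\le(s/t)^{d/2}x_{s,d}\,x_{t,d},\qquad d<s\le t .
\]
Apply $2x_{s,d}x_{t,d}\le(t/s)^{1/2}x_{t,d}^2+(s/t)^{1/2}x_{s,d}^2$ to obtain
\[
\E\Bigl(\sum_iZ_i\Bigr)^2\le\sum_d\sum_{t=d+1}^nx_{t,d}^2\Bigl\{\sum_{s=1}^t(s/t)^{(d-1)/2}+\sum_{s=t+1}^n(t/s)^{(d+1)/2}\Bigr\}.
\]
For $d=0$, the expression in braces is at most $2\sqrt{nt}$. For $d\ge1$, its first sum is at most $1+2t/(d+1)\le3t/(d+1)$, and its second sum is at most
\[
(n/t)^{1/2}\int_t^\infty(t/s)^{d/2+1}\,ds=\frac{2\sqrt{nt}}d\le\frac{4\sqrt{nt}}{d+1}.
\]
The expression in braces is therefore always at most $7\sqrt{nt}/(d+1)$, and \eqref{eq:ai} completes the proof.
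\end{proof}

Now let $\rho_i$ be an approximate posterior based on $Y_1,\ldots,Y_i$, with mean $g_i$, and put
\[
\bar g_n=\frac1n\sum_{i=0}^{n-1}g_i .
\]
Call $\rho_i$ \emph{symmetric} if it does not depend on the order of $Y_1,\ldots,Y_i$. This is true of $\Pi_i$ and of any function of $\Pi_i$. No relation between different $\rho_i$ is assumed.

\begin{theorem}
\label{thm:cesaro}
Let $\rho_0,\ldots,\rho_{n-1}$ be symmetric, and let $B\ge1$.
\begin{enumerate}
\item[(a)] If $L(\rho_i)\le L$ for all $i<n$, then
\[
\E H^2(\ftrue,\bar g_n)\le\frac{56B(L+2)}n+\frac{15}n\sum_{i=0}^{n-1}\tau_B(\rho_i).
\]
\item[(b)] Suppose that \eqref{eq:support} holds with $n\eps_n^2\ge1$ and that, for some $D\ge0$ and all $i<n$,
\begin{equation}
\label{eq:hyp}
\E K(\rho_i,\Pi_i)\le Dn\eps_n^2\qquad\text{and}\qquad g_i\le B(\ftrue\vee\fhat_i).
\end{equation}
Then $\E H^2(\ftrue,\bar g_n)\le300B(C+D+3)\eps_n^2$.
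\item[(c)] If, in addition to the assumptions of (b), $g_i\ge(\ftrue\wedge\fhat_i)/B$ for all $i<n$, then
\[
\E K(\ftrue,\bar g_n)\le1500B\log(eB)(C+D+3)\eps_n^2 .
\]
\end{enumerate}
Without symmetry, the three bounds hold after multiplication by $\log(en)$.
\end{theorem}

\begin{proof}
(a) For $y$ with $\ftrue(y)>0$, put $X_i=g_i(y)/\ftrue(y)$ and $Z_i=(X_i\wedge B)-1$. Let $a_i(y)$ be the corresponding quantity in Lemma~\ref{lem:sum}. For $k\le i$, write $x=\E(X_i\mid\Y_k)$ and $x'=\E(X_i\wedge B\mid\Y_k)$, so that $x'\le x\wedge B$. We claim that
\begin{equation}
\label{eq:point}
(x'-1)^2\le4B\eta(x)+2(x-x').
\end{equation}
If $x'\ge1$, then $(x'-1)^2=(\sqrt{x'}+1)^2\eta(x')\le4B\eta(x)$. If $x'<1$, the claim holds because $u\mapsto(1-u)_+^2$ is $2$-Lipschitz on $[0,\infty)$ and is bounded by $4\eta(u)$.

Integrate \eqref{eq:point} against $\ftrue$, take expectations, and use \eqref{eq:trunc}. Then sum over $k$, using Lemma~\ref{lem:key} for $k<i$ and $H^2\le2$ for $k=i$. This gives
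\[
\int a_i\ftrue\,d\mu\le4B(L+2)+2(i+1)\tau_B(\rho_i).
\]
Let $\bar Z=n^{-1}\sum_iZ_i$ and $\bar\tau=n^{-1}\sum_i\tau_B(\rho_i)$. Apply Lemma~\ref{lem:sum} at each $y$. Since $\sum_{t\le n}(n/t)^{1/2}\le2n$ and $\{n(i+1)\}^{1/2}\le n$, we get
\begin{equation}
\label{eq:chi}
\E\int\bar Z^2\ftrue\,d\mu\le\frac{56B(L+2)}n+14\bar\tau .
\end{equation}
Without symmetry, the first part of Lemma~\ref{lem:sum} gives $\log(en)\{4B(L+2)/n+2\bar\tau\}$ on the right. Now use \eqref{eq:trunc} with $u=1+\bar Z$. Here $\eta(u)\le\bar Z^2$ and $\E\int(\bar g_n-u\ftrue)\,d\mu=\bar\tau$, so (a) follows.

(b) Where $\fhat_i\le4\ftrue$, we have $g_i\le4B\ftrue$. Elsewhere,
\[
g_i\le B\fhat_i\le4B\bigl(\fhat_i^{1/2}-(\ftrue)^{1/2}\bigr)^2 .
\]
Thus $\tau_{4B}(\rho_i)\le4B\,\E K(\ftrue,\fhat_i)$. Apply (a) at level $4B$, with \eqref{eq:cost} and \eqref{eq:mhw}, to get
\begin{equation}
\label{eq:284}
\E H^2(\ftrue,\bar g_n)\le\{224B(C+D+3)+60B(C+1)\}\eps_n^2\le284B(C+D+3)\eps_n^2 .
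\end{equation}

(c) Let $\varphi(x)=x-1-\log x\ge0$. For any density $g$,
\[
K(\ftrue,g)=\int_{\ftrue>0}\varphi(g/\ftrue)\ftrue\,d\mu+\int_{\ftrue=0}g\,d\mu ,
\]
and the same formula with $\eta$ in place of $\varphi$ gives $H^2(\ftrue,g)$. From $-\log\sqrt x\le x^{-1/2}-1$ we obtain $\varphi(x)\le(1+2x^{-1/2})\eta(x)$. Hence $\varphi(x)\le5\eta(x)$ for $x\ge1/4$. At a point where $x=\bar g_n/\ftrue<1/4$, we have $4\eta(x)\ge1$, and Jensen's inequality gives
\[
\varphi(x)\le-\log x\le\log B+\frac1n\sum_i\{\log(\ftrue/\fhat_i)\}_+
\le4\log(eB)\eta(x)+\frac1n\sum_i\varphi(\fhat_i/\ftrue).
\]
The last step uses $(-\log u)_+\le1+\varphi(u)$. Therefore
\[
K(\ftrue,\bar g_n)\le5\log(eB)H^2(\ftrue,\bar g_n)+\frac1n\sum_iK(\ftrue,\fhat_i),
\]
and (c) follows from \eqref{eq:mhw} and \eqref{eq:284}. Parts (b) and (c) used symmetry only through (a).
\end{proof}

The exact posteriors satisfy the conditions on $\rho_i$ in (b) and (c) with $D=0$ and $B=1$, whatever the prior. So Theorem~\ref{thm:cesaro} contains the Kullback--Leibler rate of \citet{mhw2012} for the Ces\`aro average. For $D>0$, the permitted error typically diverges with $n$, and $\rho_i$ may be concentrated on a set of exponentially small posterior probability. The analogue of \eqref{eq:mhw} is then false. Section~\ref{S:lower} gives an example with $B=37$ in which $\E H^2(\ftrue,g_i)>3/2$ for every $i$, while $\E H^2(\ftrue,\bar g_n)=O(n^{-1}\log n)$.

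\section{Convergence rates from a single sample size}
\label{S:bag}

Let $m=\lfloor n/2\rfloor\ge1$, and let $\rho$ be an approximate posterior based on $m$ observations, with mean $g$. Define $\gbag$ as the average of the estimates $g$ computed from all ordered $m$-tuples of observations with distinct indices in $\{1,\ldots,n\}$. This is bagging \citep{breiman1996}, with sampling done without replacement. Its effect on Hoeffding expansions was studied by \citet{bs2006}, and \citet{hm2024} apply bagging to posteriors. In classification, \citet{larsen2023} showed that it can turn a suboptimal rule into an optimal one.

A second-moment argument like the one above would again lose a factor $B$. To reduce this to $\log B$, we compare averaging with randomly erasing observations. The coordinatewise comparison with an erasure channel is borrowed from \citet{sam2016} and \citet{pw2017}. We apply it to a convex function chosen to be equivalent to $\eta$.

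For a function $X$ of $m$ observations, define the average over paired choices
\[
\bar X=2^{-m}\sum_{e\in\{0,1\}^m}X(Y_{1+e_1m},\ldots,Y_{m+e_mm}).
\]

\begin{lemma}
\label{lem:erase}
Let $B\ge1$, and suppose $X=X(Y_1,\ldots,Y_m)$ takes values in $[1/2,B]$. Put $\delta=1/\{8(3+\log B)\}$ and $\pi_S=(1-\delta)^{|S|}\delta^{m-|S|}$. Then
\[
\E\eta(\bar X)\le2\sum_{S\subseteq\{1,\ldots,m\}}\pi_S\,\E\eta\bigl(\E(X\mid Y_S)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\lambda=1/(3+\log B)$ and $\psi(u)=u\log u-u+1\ge0$. The function $v\mapsto\psi(v^2)$ and its derivative vanish at $v=1$, and its second derivative is $4+4\log v$. Taylor's theorem gives
\begin{equation}
\label{eq:psi}
\lambda\psi(u)\le\eta(u),\qquad 0<u\le2B .
\end{equation}
Thus $\Phi=\eta+\lambda\psi$ satisfies $\eta\le\Phi\le2\eta$ on $[1/2,B]$.

Let $x$ and $x'$ be independent and identically distributed in $[1/2,B]$. Put $a=\E x$ and
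\[
V=\mathrm{Var}(\sqrt x)=(\sqrt a-\E\sqrt x)(\sqrt a+\E\sqrt x).
\]
The inequality $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$, with $t=(x-x')/(x+x')$, shows that
\[
\frac{\psi(x)+\psi(x')}2-\psi\Bigl(\frac{x+x'}2\Bigr)\ge\frac{(x-x')^2}{4(x+x')}\ge\frac{(\sqrt x-\sqrt{x'})^2}4 .
\]
As $\eta$ is convex, it follows that $\E\Phi(x)-\E\Phi((x+x')/2)\ge\lambda V/2$. In the other direction,
\[
\E\eta(x)-\eta(a)=2(\sqrt a-\E\sqrt x)\le\sqrt2\,V,
\]
and \eqref{eq:psi}, applied to $x/a\le2B$, gives
\[
\lambda\{\E\psi(x)-\psi(a)\}=\lambda a\,\E\psi(x/a)\le\E(\sqrt x-\sqrt a)^2=2\sqrt a(\sqrt a-\E\sqrt x)\le2V .
\]
So $\E\Phi(x)-\Phi(a)\le4V$. Since $\delta=\lambda/8$, the two estimates combine to give
\begin{equation}
\label{eq:one}
\E\Phi\Bigl(\frac{x+x'}2\Bigr)\le(1-\delta)\E\Phi(x)+\delta\,\Phi(\E x).
\end{equation}

Let $A_j$ average the $j$th argument of a function over $Y_j$ and $Y_{m+j}$, and let $E_j$ integrate that argument against $\ftrue$. Operators with different indices commute, all of them preserve the range $[1/2,B]$, and $\bar X=A_1\cdots A_mX$. Suppose $G$ has this range and does not involve $Y_{m+j}$. Conditioning on everything except $Y_j$ and $Y_{m+j}$, we get from \eqref{eq:one} that
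\[
\E\Phi(A_jG)\le(1-\delta)\E\Phi(G)+\delta\,\E\Phi(E_jG).
\]
Applying this for $j=1,\ldots,m$ in turn yields $\E\Phi(\bar X)\le\sum_S\pi_S\E\Phi(\E(X\mid Y_S))$. The lemma follows from $\eta\le\Phi\le2\eta$.
\end{proof}

\begin{theorem}
\label{thm:bag}
For every approximate posterior $\rho$ based on $m=\lfloor n/2\rfloor$ observations, and every $B\ge1$,
\[
\E H^2(\ftrue,\gbag)\le\frac{768(3+\log B)\{L(\rho)+1\}}n+25\tau_B(\rho).
\]
In particular, if \eqref{eq:support} holds with $n\eps_n^2\ge1$, $\E K(\rho,\Pi_m)\le Dn\eps_n^2$ and $g\le B\ftrue$, then
\[
\E H^2(\ftrue,\gbag)\le768(3+\log B)(C+D+2)\eps_n^2 .
\]
\end{theorem}

\begin{proof}
Let $\bar g$ be the average of $g$ over paired choices. Averaging $\bar g$ over all permutations of $Y_1,\ldots,Y_n$ gives $\gbag$. By convexity, it is enough to bound the risk of $\bar g$.

For $y$ with $\ftrue(y)>0$, put $U=\{g(y)/\ftrue(y)\}\wedge B$, and apply Lemma~\ref{lem:erase} to $X=(1+U)/2$. For $u\ge0$,
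\[
\eta(u)/12\le\eta((1+u)/2)\le\eta(u)/2 .
\]
The upper bound is convexity. For the lower bound, the square root of $\eta(u)/\eta((1+u)/2)$ equals $2\{\sqrt{(1+u)/2}+1\}/(\sqrt u+1)\le2+\sqrt2$ when $u\ne1$. Consequently,
\[
\E\eta(\bar U)\le12\sum_S\pi_S\,\E\eta\bigl(\E(U\mid Y_S)\bigr).
\]
Use $\eta(x')\le2\eta(x)+2(x-x')$, valid for $0\le x'\le x$, with $x'=\E(U\mid Y_S)$ and $x=\E(g(y)\mid Y_S)/\ftrue(y)$. Integration against $\ftrue$ and both parts of \eqref{eq:trunc} then give
\[
\E H^2(\ftrue,\bar g)\le24\sum_S\pi_S\,\E H^2\bigl(\ftrue,\E(g\mid Y_S)\bigr)+25\tau_B(\rho).
\]
Put $j=m-|S|$. The expectation in the sum is at most $2\{L(\rho)+1\}/(j+1)$, by Lemma~\ref{lem:key} if $j\ge1$ and by $H^2\le2$ if $j=0$. Under the weights $\pi_S$, the variable $j$ is binomial with parameters $m$ and $\delta$, so
\[
\sum_S\frac{\pi_S}{j+1}\le\frac1{(m+1)\delta}\le\frac{16(3+\log B)}n .
\]
This proves the first bound. The second follows from \eqref{eq:cost}.
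\end{proof}

Because $B$ enters through its logarithm, a crude moment bound can replace the envelope. Suppose that $\E\int g(g/\ftrue)^\beta\,d\mu\le n^c$ for fixed $\beta,c>0$. Then $\tau_B(\rho)\le n^cB^{-\beta}$, and the choice $B=n^{(c+1)/\beta}$ gives risk $O(\eps_n^2\log n)$ under the remaining assumptions of the theorem.

\section{Pseudo-posterior and variational convergence rates}
\label{S:pseudo}

To apply the theorems, one needs a bound on the cost. For simplicity, we state the next result for a model bounded by $B\ftrue$. This does not limit the entropy. For instance, if $\ftrue$ is bounded away from zero on $[0,1]$, the model may consist of all densities bounded by a given constant. Minimizers are assumed to exist and to be selected measurably as functions of the posterior.

\begin{proposition}
\label{prop:apps}
Suppose $f\le B\ftrue$ for all $f\in\FF$. For each procedure below, with the stated $L$,
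\[
\E H^2(\ftrue,\bar g_n)\le\frac{56B(L+2)}n,\qquad
\E H^2(\ftrue,\gbag)\le\frac{768(3+\log B)(L+1)}n .
\]
\begin{enumerate}
\item[(a)] The pseudo-posterior $\rho_m(df)\propto R_m(f)^\kappa\,\Pi(df)$, where $0<\kappa\le1$ and \eqref{eq:support} holds, with $L=(C/\kappa+1)n\eps_n^2$.
\item[(b)] The variational posterior, which minimizes $K(Q,\Pi_m)$ over a family $\mathcal Q$, with
\[
L=\inf_{Q\in\mathcal Q}\Bigl\{K(Q,\Pi)+n\int K(\ftrue,f)\,Q(df)\Bigr\}.
\]
\item[(c)] The posterior mode for a discrete prior, with $L=\inf_f\{-\log\Pi(\{f\})+nK(\ftrue,f)\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each procedure is symmetric and has $\tau_B=0$. It remains to check that its cost is at most $L$ for $m\le n$. In (a), the case $\kappa=1$ is \eqref{eq:cost}. For $\kappa<1$, put $J_m=\int R_m^\kappa\,d\Pi$. Then
\[
K(\rho_m,\Pi_m)-\log I_m=(1-\kappa^{-1})K(\rho_m,\Pi)-\kappa^{-1}\log J_m\le-\kappa^{-1}\log J_m .
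\]
Restricting $J_m$ to the set in \eqref{eq:support} and applying Jensen's inequality gives $\E(-\log J_m)\le(C+\kappa)n\eps_n^2$. In (b), the minimizer costs no more than any fixed $Q\in\mathcal Q$, so \eqref{eq:fixedQ} applies. Part (c) is the case in which $\mathcal Q$ consists of the point masses.
\end{proof}

The bounds in (a) are uniform over $1/2\le\kappa\le1$. Parts (b) and (c) give the rates known for the tempered procedures \citep{zhang2006,ar2020}, with averaging in place of tempering. The two devices are related. When $n$ is even, the normalized geometric mean of the half-sample posteriors is the pseudo-posterior with $\kappa=1/2$ used in \citet[Proposition~3]{mhw2012}. Theorem~\ref{thm:bag} shows that, in a bounded model, the predictive density of their arithmetic mean has the same rate.

One can also obtain a contracting distribution from untempered posteriors. In the setting of (a) with $\kappa=1$ and $n\eps_n^2\ge1$, draw $f_i$ from $\Pi_i$ for $i<n$, independently given the data. Let $\tilde\Pi_n$ be the conditional law of $n^{-1}\sum_if_i$. The conditional variance of $n^{-1}\sum_if_i/\ftrue$, integrated against $\ftrue$, is at most $B/n$. Adding this to \eqref{eq:chi} and using Markov's inequality gives
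\[
\E\,\tilde\Pi_n(\{f:H(\ftrue,f)>M\eps_n\})\le57B(C+3)/M^2 .
\]

Lemma~\ref{lem:key} also bounds posterior probabilities, and this needs no envelope. Let $A_n\subseteq\FF$ depend measurably on $Y_1,\ldots,Y_n$, with $\Pi_n(A_n)>0$ almost surely. Take $\rho=\Pi_n(\cdot\mid A_n)$, with mean $\fhat_n^{A_n}$. Since $K(\rho,\Pi_n)=-\log\Pi_n(A_n)$, condition \eqref{eq:support} implies
\[
\E\log\Pi_n(A_n)\le(C+1)n\eps_n^2-\sum_{k=0}^{n-1}\E K\bigl(\ftrue,\E(\fhat_n^{A_n}\mid\Y_k)\bigr).
\]
This is a counterpart of \citet[Proposition~2]{mhw2012} for sets chosen after seeing the data. It requires an average separation of order $\eps_n^2$, where that result asks for $n^{-\beta}$ with $\beta<1/2$. The two results measure separation differently, so neither formally contains the other.

\section{Behavior of the bounds in the worst case}
\label{S:lower}

The linear dependence on the cost cannot be improved. Let $\Pi$ give mass $1/2$ to each of $\ftrue$ and $f_1$, where $\ftrue/2\le f_1\le2\ftrue$, and let every $\rho_i$ be the point mass at $f_1$. Both averages equal $f_1$. By \eqref{eq:fixedQ} and the inequality $\varphi\le5\eta$ on $[1/4,\infty)$, the cost is at most $\log2+5nH^2(\ftrue,f_1)$. An approximation error of larger order than $n\eps_n^2$ can therefore destroy the rate.

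The envelope cannot be removed either, even for posterior modes. Our example uses linear forms over a finite field. Priors of this type were used for a different purpose by \citet{elder2016}.

\begin{proposition}
\label{prop:lower}
Let $q\ge37$ be prime. Put $\nu=q/4-1$ for the Ces\`aro average and $\nu=\log(q/4)$ for the bagged average. Let $J\ge1$ and $n\ge J\nu$ be integers, and put $L=J\log(64\nu+5)$. There are a density $\ftrue$ and a prior on finitely many densities, all bounded by $q\ftrue$, such that $\Pi(\{\ftrue\})\ge e^{-L}$ and the corresponding average $G$ of the posterior modes satisfies
\[
\E H^2(\ftrue,G)\ge\frac{\nu}{2\log(64\nu+5)}\cdot\frac Ln .
\]
\end{proposition}

\begin{proof}
Put $r=\lceil32\nu\rceil$ and $b=\nu/n$. The sample space consists of $J$ copies of $\ZZ_q^r\times\ZZ_q$, called blocks, and one further point. Let $\mu$ spread mass $b$ uniformly over each block and put the remaining mass $1-Jb$ at the further point. Let $\ftrue=1$.

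Every density in the model equals $1$ at the further point. On each block it is either \emph{flat}, meaning equal to $1$, or a \emph{spike}
\[
(x,z)\mapsto q\,1\{z=a\cdot x\},\qquad a\in\ZZ_q^r .
\]
Let $|a|$ be the position of the last non-zero coordinate of $a$, with $|0|=0$. Under the prior, the blocks are independent. Within a block, the weights are proportional to $1/2$ for the flat choice and to $q^{-|a|}$ for the spike $a$. Since $\sum_aq^{-|a|}\le r+1$, we have $\Pi(\{\ftrue\})\ge(2r+3)^{-J}\ge e^{-L}$.

The posterior factorizes over the blocks. Choose its mode block by block, breaking ties by a fixed ordering. Consider a sample of size at most $n$, with $N$ observations in a given block. The unnormalized posterior weight is $1/2$ for the flat choice and $q^{N-|a|}$ for a spike that fits all $N$ observations. Suppose $N\le r$ and the first $N$ coordinates of the observed vectors $x$ form an invertible matrix. Then some $a$ with $|a|\le N$ fits, so the mode is a spike. A uniform square matrix over $\ZZ_q$ is singular with probability at most $\sum_{j\ge1}q^{-j}$. By Markov's inequality for $N$, the mode is therefore flat on the block with probability at most
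\begin{equation}
\label{eq:flat}
\nu/r+1/(q-1)\le1/16 .
\end{equation}

Among the modes averaged in $G$, let $p$ be the fraction that are flat on the block, and let $M$ be the number of distinct spikes that occur there. By \eqref{eq:flat}, $\E p\le1/16$. Let $N'$ be the number of $Y_1,\ldots,Y_n$ in the block. For the Ces\`aro average, $M\le N'+1$, so $\E M\le\nu+1$. For the bagged average, $M\le2^{N'}$, so $\E M\le(1+b)^n\le e^\nu$. In both cases $\E M\le q/4$.

On the block, $G$ is the sum of the constant $p$ and a non-negative function with integral at most $b$ and support of measure at most $bM/q$. By the Cauchy--Schwarz inequality, $\sqrt G$ has integral at most $b(\sqrt p+\sqrt{M/q})$ over the block. Since $G$ has integral $b$ there, the expected contribution of the block to $H^2(\ftrue,G)$ is at least $2b(1-1/4-1/2)=b/2$. Summing over the blocks gives $J\nu/(2n)$, as claimed.
\end{proof}

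These modes have cost at most $L$ and envelope $B=q$. So the factor $B$ in Theorem~\ref{thm:cesaro} cannot be replaced by $o(B/\log B)$, and the factor $3+\log B$ in Theorem~\ref{thm:bag} is attained up to $\log\log B$ for every $J$ and $n$ allowed above.

The construction also supplies the example promised in Section~\ref{S:cesaro}. Use the same prior with $q=37$, $J=1$ and $\nu=n$. The bound \eqref{eq:flat} still holds, so the mode at every sample size up to $n$ has risk at least $\frac{15}{8}(1-37^{-1/2})>3/2$. Its cost is at most $\log(64n+5)$. By Proposition~\ref{prop:apps}, both averages of these modes have risk $O(n^{-1}\log n)$.

Finally, the factor $3+\log B$ in Theorem~\ref{thm:bag} cannot be replaced by any function that is $o(\log B)$, even for the exact posterior. Take one block of mass one, with $r=m$ and a prime $q$ between $4^n$ and $2\cdot4^n$. Give prior mass $1/2$ to $\ftrue$ and spread the rest uniformly over the $q^m$ spikes, so that $L(\Pi_m)\le\log2$. With probability at least $1-2^n/(q-1)$, the vectors $x$ in every half-sample are linearly independent. On that event, each half-sample posterior gives mass $1/2$ to $\ftrue$ and $1/2$ to a single spike. Then $\gbag$ puts probability at least $1/2$ on a set of true probability at most $2^n/q\le2^{-n}$. Its risk stays bounded away from zero, while $B=q$ has logarithm of order $n$.

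\end{document}
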